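\documentclass[12pt,a4paper]{amsart}
\usepackage{amssymb}
\usepackage[margin=2.7cm]{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prp}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\ball}{\mathbf{B}}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\iprod}[2]{\left\langle #1,#2\right\rangle}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Cov}{Cov}

\title[No-dimensional weak nets via hypercontractivity]{No-dimensional weak $\eps$-nets and dense neighborhoods via hypercontractivity}
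\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A \emph{weak $(\eps,\delta)$-net} for a finite subset $P$ of the unit ball of a Banach space is a set that comes within distance $\delta$ of the convex hull of every $\eps$-fraction of $P$. By theorems of \emph{Adiprasito, B\'ar\'any, Mustafa} and \emph{Terpai} and of \emph{Ivanov}, there are such nets of size polynomial in $1/\eps$ and independent of the dimension. The degree of the polynomial is of order $\delta^{-2}$ in Hilbert space and $\delta^{-\max\{2,\,p/(p-1)\}}$ in $L_p$.

We determine the true order of the degree. For every $1<p<\infty$, the worst-case size of a weak $(\eps,\delta)$-net in an infinite-dimensional $L_p$ space is $(1/\eps)^{\Theta_p(1/\delta)}$. In particular, the power of $\delta$ does not depend on $p$. In an arbitrary space of type $s>1$ and cotype $q$ we obtain degree $O(\delta^{-\alpha})$, where $1/\alpha=1-1/s+1/q$, and we show that degree $O(1/\delta)$ can fail there.

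\emph{Ivanov, Jung} and \emph{Nasz\'odi} recently proved a \emph{Dense Neighborhood Lemma} for the norm of $L_p$. We derive one, with unrestricted centers, in every space of non-trivial type, and we find its optimal form for spaces isomorphic to $L_p$.

The proof uses the VC dimension of expanded half-spaces to reduce the problem to a fractional piercing statement. That statement is obtained from a hypercontractive coupling of points and sets.
\end{abstract}

\maketitle

\section{Introduction}

\subsection*{Weak nets with a margin}
The weak $\eps$-net theorem of Alon, B\'ar\'any, F\"uredi and Kleitman~\cite{ABFK} is one of the pillars of combinatorial convexity. It says that all convex sets containing an $\eps$-fraction of a finite set in $\R^d$ can be pierced by a number of points that depends only on $\eps$ and $d$. Estimating this number is a central problem of the area; see \cite{Rubin,BBZ}.

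The dependence on $d$ disappears if the convex sets are expanded by a margin. Let $X$ be a real Banach space with closed unit ball $\ball_X$, and let $P\subseteq\ball_X$ be finite and non-empty. Call $A\subseteq P$ \emph{$\eps$-heavy} if $|A|\ge\eps|P|$. A set $F\subseteq X$ is a \emph{weak $(\eps,\delta)$-net} for $P$ if
\[
 F\cap(\conv A+\delta\ball_X)\ne\varnothing
 \quad\text{for every $\eps$-heavy }A\subseteq P .
\]
We write $W_X(\eps,\delta)$ for the least number, possibly infinite, such that every $P$ has a weak $(\eps,\delta)$-net of at most that size.

\subsection*{Dense neighborhoods}
Suppose that a finite set $V\subseteq X$ satisfies
\begin{equation}\label{eq:dense}
 |V\cap(v+\ball_X)|\ge\beta|V|\quad\text{for all }v\in V .
\end{equation}
A \emph{Dense Neighborhood Lemma} (DNL) asserts that $V$ can be covered by boundedly many balls of radius $1+\tau$. Bourneuf, Charbit and Thomass\'e~\cite{BCT} proved this in Euclidean space, and Ivanov, Jung and Nasz\'odi~\cite{IJN} proved it in $L_p$. Both papers bound the VC dimension of expanded balls, viewed as a partial concept class in the sense of~\cite{AHHM}. With the other parameters fixed, they use $O(\beta^{-1}\log(e/\beta))$ balls centered in $V$. It is suggested in~\cite{IJN} that the VC bounds should extend to wider classes of spaces, perhaps through cotype.

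We approach the covering problem in general spaces through weak nets, and we allow the centers to lie anywhere. Let $N_X(\beta,\tau)$ be the least number of balls of radius $1+\tau$ that suffices to cover every $V$ satisfying~\eqref{eq:dense}. Weak nets give upper bounds for $N_X$. We will see that they also give lower bounds once the norm may be replaced by an equivalent one.

\subsection*{Prior work on weak nets}
Adiprasito, B\'ar\'any, Mustafa and Terpai~\cite{ABMT} proved that in Hilbert space
\begin{equation}\label{eq:old}
 W_X(\eps,\delta)\le m^m\eps^{-m}\quad\text{with}\quad m=O(\delta^{-2}).
\end{equation}
Har-Peled and Robson~\cite{HR} sharpened this estimate, still with an exponent of order $\delta^{-2}$. Ivanov~\cite{Ivanov} extended \eqref{eq:old} to spaces of Rademacher type $s>1$, with $m=O(\delta^{-s/(s-1)})$. In each case $m$ is the number of points in the approximate Carath\'eodory theorem, where its order cannot be improved.

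If only half-spaces have to be pierced, the optimal size in Hilbert space is $\Theta(\eps^{-1}\delta^{-2})$, by a recent theorem of Alon, Hanneke, Moran and Waknine~\cite[Theorem~2.1]{AHMW}. For nets without a margin, Matou\v{s}ek~\cite{Mat} showed that $e^{\Omega(\sqrt d)}$ points may be needed in $\R^d$ when $\eps=1/50$.

\subsection*{Our results}
We show that the Carath\'eodory exponent is not the right one, and we find the right one in every $L_p$ with $1<p<\infty$. Throughout, $p'=p/(p-1)$, and $L_p$ is taken over an arbitrary measure space.

\begin{thm}[Upper bound in $L_p$]\label{thm:lp}
There is an absolute constant $C$ such that for all $1<p<\infty$, $0<\eps\le1/2$ and $0<\delta\le1$,
\[
 W_{L_p}(\eps,\delta)\le\eps^{-Cpp'/\delta}.
\]
\end{thm}

\begin{thm}[Matching lower bound]\label{thm:lower}
There are absolute constants $c,\delta_0>0$ such that for every infinite-dimensional Banach space $X$ and all $0<\eps\le1/4$, $0<\delta\le\delta_0$,
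\[
 W_X(\eps,\delta)\ge\eps^{-c/\delta}.
\]
\end{thm}

Thus, in an infinite-dimensional $L_p$ space,
\[
 \log W_{L_p}(\eps,\delta)=\Theta_p\Bigl(\frac1\delta\log\frac1\eps\Bigr),
\]
uniformly in both parameters. In Hilbert space the new exponent is the square root of the old one. For $p$ close to $1$ it replaces $\delta^{-p'}$ by $\delta^{-1}$. In contrast with the VC dimensions studied in~\cite{IJN}, the power of $\delta$ is the same for all $p$. For $p=1$ there is no dimension-free bound (Remark~\ref{rem:l1}).

We also improve \eqref{eq:old} in every space of non-trivial type. Such a space always has finite cotype, and the gain is measured by it.

\begin{thm}[Type and cotype]\label{thm:type}
\leavevmode
\begin{enumerate}
\item[(i)] Let $X$ have type $s>1$ and cotype $q<\infty$, and define $\alpha$ by
\[
 \frac1\alpha=1-\frac1s+\frac1q .
\]
Then $W_X(\eps,\delta)\le\eps^{-C_X\delta^{-\alpha}}$ for all $0<\eps\le1/2$ and $0<\delta\le1$.
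\item[(ii)] For every $1<a<2$ there are a space $X$ of non-trivial type and $c,\delta_0>0$ such that $W_X(\eps,\delta)\ge\eps^{-c\delta^{-a}}$ for all $0<\eps\le1/4$ and $0<\delta\le\delta_0$.
\end{enumerate}
\end{thm}

By part (ii), Theorem~\ref{thm:lp} is not a consequence of non-trivial type alone. Except for $s=q=2$, we do not know whether $\alpha$ is optimal for given $s$ and $q$.

\begin{thm}[DNL with free centers]\label{thm:dnl}
Let $0<\beta\le1/8$, $0<\tau\le1$ and $1<p<\infty$.
\begin{enumerate}
\item[(i)] If $X$ and $\alpha$ are as in Theorem~\ref{thm:type}(i), then $N_X(\beta,\tau)\le\beta^{-C_X\tau^{-\alpha}}$.
\item[(ii)] If $X$ is isomorphic to an $L_p$ space, then $N_X(\beta,\tau)\le\beta^{-C_X/\tau}$.
\item[(iii)] There is a space $X$ isomorphic to $\ell_p$ such that $N_X(\beta,\tau)\ge\beta^{-c/\tau}$ for all such $\beta$ and all $\tau\le\tau_0$. Here $c,\tau_0>0$ are absolute constants.
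\end{enumerate}
\end{thm}

Part (i) applies to every uniformly convex space, for example to the Schatten classes $S_p$ with $1<p<\infty$. Part (iii) shows that the nearly linear dependence on $1/\beta$ in \cite{BCT,IJN} is a feature of the particular norms treated there. It is lost under renorming, even in Hilbert space, and (ii) is the best bound that survives.

\subsection*{Ideas and techniques}
Inside the convex hull of each heavy set we single out a \emph{core}, consisting of the barycenters of well spread measures on the set. The VC bound for expanded half-spaces implies that it suffices to pierce a family of cores whose size does not depend on $|P|$. Greedy selection then reduces the problem to finding one point close to a sizeable fraction of any given family of cores.

To find this point, we reweight the incidence graph of points and sets by the extremal functions of an operator norm. At the cost of a factor $\eps^{-k}$, this produces a random incident pair that satisfies a strong hypercontractive inequality. We show that the associated Markov operator has norm $O_p(1/k)$ on the mean-zero functions in $L_p$, for every $1<p<\infty$. Interpolation from $L_2$ would give only a fractional power of $1/k$.

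Passing to an extremal piece of a bipartite graph is a form of the density increment method; compare the spread matrices of~\cite{KLM}. A similar square-root saving appears in the large rectangles of Lovett~\cite{Lovett} and Rothvoss~\cite{Roth}. That hypercontractivity controls correlation in $L_2$ goes back to Ahlswede and G\'acs~\cite{AG}. In general spaces we use instead a symmetric variant of dependent random choice~\cite{FS}. The lower bounds adapt Matou\v{s}ek's argument~\cite{Mat} to a margin and to small $\eps$.

\subsection*{Structure of the paper}
Section~\ref{sec:prelim} collects the results we quote. Section~\ref{sec:master} proves the reduction to fractional piercing. Section~\ref{sec:hilbert} constructs the coupling and treats Hilbert space as a model case. Sections~\ref{sec:lp} and~\ref{sec:type} prove Theorems~\ref{thm:lp} and~\ref{thm:type}(i). The lower bounds are in Section~\ref{sec:lower}, and Theorem~\ref{thm:dnl} is proved in Section~\ref{sec:dnl}.

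\section{Notation and preliminaries}\label{sec:prelim}

The letters $c,C$ denote positive absolute constants that may change from line to line, and $C_X$ may depend on $X$ and on the exponents attached to it. For a real random variable $\phi$ we write $\norm{\phi}_r=(\EE|\phi|^r)^{1/r}$. The uniform probability measure on $P$ is denoted by $\mu$, and \emph{heavy} means $\eps$-heavy. Both $W_X$ and $N_X$ are non-increasing in each argument.

\subsection{Type and cotype}
A Banach space $X$ has \emph{type} $s\in[1,2]$ with constant $T\ge1$ if
\[
 \Bigl(\EE\Bigl\|\sum_i\pm x_i\Bigr\|^2\Bigr)^{1/2}\le T\Bigl(\sum_i\norm{x_i}^s\Bigr)^{1/s}
\]
for all finite sequences in $X$, where the signs are independent and uniform. The type is \emph{non-trivial} if $s>1$. The space has \emph{cotype} $q\in[2,\infty)$ if the left-hand side is always at least a fixed positive multiple of $(\sum_i\norm{x_i}^q)^{1/q}$. The space $L_p$ has type $\min\{p,2\}$ with constant $\sqrt p$.

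By symmetrization, independent and identically distributed random vectors $Y_1,\dots,Y_k$ in $\ball_X$ satisfy
\begin{equation}\label{eq:maurey}
 \Bigl(\EE\Bigl\|\frac1k\sum_{i=1}^kY_i-\EE Y_1\Bigr\|^2\Bigr)^{1/2}\le2Tk^{-1/s'} .
\end{equation}

\begin{prp}[Pisier~\cite{Pisier}]\label{prp:pisier}
If $X$ has non-trivial type and cotype $q$, then $X^*$ has type $q'$.
\end{prp}

\subsection{Partial concept classes}
A \emph{partial concept class} (PCC) is a family of partitions $(B,G,W)$ of a ground set into black, grey and white parts. A finite set $Y$ is \emph{shattered} if each coloring of $Y$ in black and white is induced by a member of the family. The \emph{VC dimension} is the largest size of a shattered set.

The PCC $\mathcal H_\delta(X)$ of \emph{expanded half-spaces} has ground set $\ball_X$. Its members have $B=\{f\le t\}$ and $G=\{t<f\le t+\delta\}$, where $f\in X^*$ has norm one and $t\in\R$.

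\begin{prp}[{Gurvits~\cite{Gurvits}; in this form \cite[Section~3]{IJN}}]\label{prp:vc}
If $X$ has type $s>1$ with constant $T$, then the VC dimension of $\mathcal H_\delta(X)$ is at most $2(2T/\delta)^{s'}+2$.
\end{prp}

\begin{prp}[{\cite[Theorem~8]{BCT}}]\label{prp:net}
There is an absolute constant $C_0$ with the following property. Consider a PCC of VC dimension at most $d$, where $d\ge1$, on a finite set $P$. Let $0<\xi\le1$ and $n\ge C_0\frac d\xi\log\frac e\xi$. With probability at least $1/2$, a uniform random sample of $n$ points of $P$ meets $B\cup G$ for every member $(B,G,W)$ with $|B|\ge\xi|P|$.
\end{prp}

\section{Cores and the master theorem}\label{sec:master}

In this section $X$ has type $s>1$ with constant $T$, and $0<\delta\le1$.

\begin{dfn}[Core]
Let $0<\eta\le\eps$ and let $A\subseteq P$ be heavy. The \emph{core} $Z_\eta(A)$ is the set of barycenters of the probability measures $\nu$ that are supported on $A$ and satisfy $\nu\le\mu/\eta$.
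\end{dfn}

The core is a non-empty compact convex subset of $\conv A$. In statistics such sets are called zonoid trimmed regions~\cite{KM}.

\begin{lem}[Few cores suffice]\label{lem:cores}
Put $d=4(4T/\delta)^{s'}$, $\xi=\eta\delta/5$ and $n=\lceil C_0\frac d\xi\log\frac e\xi\rceil$. There is a family $\cA_0$ of at most $2^{n+1}$ heavy sets such that for every heavy $A'$ some $A\in\cA_0$ satisfies
\[
 Z_\eta(A)\subseteq\conv A'+\delta\ball_X .
\]
\end{lem}

\begin{proof}
Let $Q$ be a uniform random sample of $n$ points of $P$. We first show that for each fixed heavy set $A$, with probability at least $1/2$,
\begin{equation}\label{eq:sample}
 Z_\eta(A)\subseteq\conv(A\cap Q)+\delta\ball_X .
\end{equation}
Restrict $\mathcal H_{\delta/2}(X)$ to $P$ and recolor all points outside $A$ white. A set shattered by the resulting PCC lies in $A$ and is shattered by $\mathcal H_{\delta/2}(X)$. By Proposition~\ref{prp:vc}, the VC dimension is therefore at most $d$. Suppose that $Q$ satisfies the conclusion of Proposition~\ref{prp:net} for this PCC.

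Let $z\in Z_\eta(A)$ be the barycenter of $\nu$, let $f\in X^*$ have norm one, and put $B=\{x\in A:f(x)\le f(z)+\delta/2\}$. Then
\[
 0=\int(f-f(z))\,d\nu\ge-2\nu(B)+\frac\delta2\,(1-\nu(B)).
\]
Hence $\nu(B)\ge\delta/5$ and $\mu(B)\ge\xi$. Consequently, some $x\in A\cap Q$ has $f(x)\le f(z)+\delta$. Since $f$ is arbitrary, the separation theorem gives \eqref{eq:sample}.

Now choose heavy sets $A_1,A_2,\dots$ for as long as possible, subject to
\[
 Z_\eta(A_i)\not\subseteq\conv A_j+\delta\ball_X\quad\text{whenever }i<j .
\]
These sets are distinct, so the process stops with some family $\cA_0=\{A_1,\dots,A_m\}$. As no further set can be added, $\cA_0$ has the required property.

By averaging, there is one sample $Q$ for which \eqref{eq:sample} holds for at least $m/2$ of the $A_i$. If two of these, with indices $i<j$, had the same trace on $Q$, then
\[
 Z_\eta(A_i)\subseteq\conv(A_j\cap Q)+\delta\ball_X\subseteq\conv A_j+\delta\ball_X,
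\]
contrary to their choice. Thus $m/2\le2^n$.
\end{proof}

\begin{thm}[Fractional piercing of cores $\Rightarrow$ small weak nets]\label{thm:master}
Let $k\ge2$ be an integer and let $\eta=\eps^k/8$. Suppose that for every finite $P\subseteq\ball_X$ and every non-empty family $\cA$ of heavy subsets of $P$ there is $y\in X$ with
\begin{equation}\label{eq:fractional}
 \bigl|\{A\in\cA:\dist(y,Z_\eta(A))\le\delta\}\bigr|\ge\eta|\cA| .
\end{equation}
Then
\[
 W_X(\eps,2\delta)\le C(4T/\delta)^{s'+2}\,\eps^{-3k}.
\]
\end{thm}

\begin{proof}
Start with the family $\cA_0$ of Lemma~\ref{lem:cores}. Choose $y$ as in \eqref{eq:fractional}, remove the sets whose cores are within distance $\delta$ of $y$, and repeat. After $j$ steps at most $e^{-\eta j}2^{n+1}$ sets remain, so none remain after $\lceil(n+1)/\eta\rceil$ steps. By Lemma~\ref{lem:cores}, the chosen points form a weak $(\eps,2\delta)$-net. Since $n\le Cd\xi^{-2}$, there are at most $Cd\delta^{-2}\eta^{-3}$ of them.
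\end{proof}

\section{Model of proof: a hypercontractive coupling and Hilbert space}\label{sec:hilbert}

The next construction does not involve the norm.

\begin{lem}[Hypercontractive coupling]\label{lem:coupling}
Let $\cA$ be a non-empty family of heavy subsets of $P$. Let $k\ge2$, $r=k/(k-1)$ and $\eta=\eps^k/8$. There is a random pair $(\bA,\bx)\in\cA\times P$ with the following properties.
\begin{enumerate}
\item[(a)] For all non-negative functions $\phi$ of $\bA$ and $\psi$ of $\bx$,
\begin{equation}\label{eq:hyper}
 \EE\,\phi\psi\le\norm{\phi}_r\norm{\psi}_r .
\end{equation}
\item[(b)] $\PP(\bA=A)\le\eps^{-k}/|\cA|$ for every $A\in\cA$.
\item[(c)] With probability at least $3/4$, the point $\EE[\bx\mid\bA]$ belongs to $Z_\eta(\bA)$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $\pi$ be the uniform probability measure on $\cA$. Let $\Lambda$ be the maximum of
\[
 \sum_{A\in\cA}\sum_{x\in A}f(A)g(x)\,\pi(A)\mu(x)
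\]
over $f,g\ge0$ with $\norm{f}_{L_r(\pi)}=\norm{g}_{L_r(\mu)}=1$. The choice $f=g=1$ shows that $\Lambda\ge\eps$. Fix a maximizing pair $f,g$ and set
\[
 \PP(\bA=A,\ \bx=x)=\Lambda^{-1}\mathbf 1_{\{x\in A\}}f(A)g(x)\,\pi(A)\mu(x).
\]
The definition of $\Lambda$, applied to $\phi f$ and $\psi g$, gives
\[
 \EE\,\phi(\bA)\psi(\bx)\le\norm{\phi}_{L_r(f^r\pi)}\norm{\psi}_{L_r(g^r\mu)}
 \quad\text{for all }\phi,\psi\ge0 .
\]
Take $\psi=1$ and $\phi=1+th$, where $h$ is any function on $\cA$, and let $t\to0$ from both sides. The first-order terms give $\EE h(\bA)=\int hf^r\,d\pi$. So the law of $\bA$ is $f^r\pi$. In the same way, the law of $\bx$ is $g^r\mu$. This proves (a).

Comparing the two expressions for the law of $\bA$, we find
\[
 \Lambda f(A)^{r-1}=\int_Ag\,d\mu\le1\quad\text{whenever }f(A)>0 .
\]
Hence $f\le\eps^{-(k-1)}$ and $f^r\le\eps^{-k}$, which is (b). Symmetrically, $g\le\eps^{-(k-1)}$.

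The conditional law of $\bx$ given $\bA=A$ has density $\mathbf 1_Ag/(\Lambda f(A)^{r-1})$ with respect to $\mu$. If $f(A)^r\ge1/4$, then $f(A)^{r-1}\ge4^{-1/k}\ge1/2$, so this density is at most $2\eps^{-k}\le1/\eta$. The remaining sets $A$ have total probability $\int_{\{f^r<1/4\}}f^r\,d\pi\le1/4$. This proves (c).
\end{proof}

\begin{cor}\label{cor:coupling}
If the pair in Lemma~\ref{lem:coupling} satisfies
\begin{equation}\label{eq:goal}
 \EE\,\bigl\|\EE[\bx\mid\bA]-\EE\bx\bigr\|\le\delta/2,
\end{equation}
then \eqref{eq:fractional} holds with $y=\EE\bx$.
\end{cor}

\begin{proof}
By Markov's inequality and (c), we have $\dist(y,Z_\eta(\bA))\le\delta$ with probability at least $1/4$. By (b), this accounts for at least $\eps^k|\cA|/4$ members of $\cA$.
\end{proof}

We can now settle the case of a Hilbert space. Let $\phi=\phi(\bA)$ and $\psi=\psi(\bx)$ have mean zero and variance one. Applying \eqref{eq:hyper} to $1+t\phi$ and $1+t\psi$ for small $t$, we get
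\[
 1+t^2\,\EE\phi\psi\le1+(r-1)t^2+O(|t|^3).
\]
Thus $\EE\phi\psi\le r-1=1/(k-1)$. Equivalently,
\[
 \norm{\EE[\psi\mid\bA]-\EE\psi}_2\le\frac{\norm{\psi-\EE\psi}_2}{k-1}
\]
for every function $\psi$ of $\bx$. Square this inequality and sum it over the coordinates of $\bx$ in an orthonormal basis. It follows that the left-hand side of \eqref{eq:goal} is at most $1/(k-1)$. Theorem~\ref{thm:master} with $k=1+\lceil2/\delta\rceil$ now gives $W_X(\eps,2\delta)\le\eps^{-C/\delta}$ for $\eps\le1/2$.

\section{\texorpdfstring{$L_p$}{Lp} spaces: a covariance inequality}\label{sec:lp}

In Hilbert space we used \eqref{eq:hyper} only near the constant functions. To reach $L_p$ with no loss in the power of $k$, we also test it on functions with a tall peak. In this section $(\bA,\bx)$ is any finitely valued random pair satisfying \eqref{eq:hyper}, and
\[
 \sigma=r-1=\frac1{k-1}\in(0,1].
\]

\begin{lem}[Covariance of two events]\label{lem:events}
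Let $S$ be an event determined by $\bA$ and let $S'$ be an event determined by $\bx$. If their probabilities are $a$ and $b$, then
\[
 |\PP(S\cap S')-ab|\le8\sigma\int_0^a\!\!\int_0^b\frac{dt_2\,dt_1}{\max\{t_1,t_2\}} .
\]
\end{lem}

\begin{proof}
The hypothesis and the conclusion are symmetric in the two variables, so we may assume $0<a\le b$. The double integral then equals $a(2+\log(b/a))$. Put
\[
 \Delta=\PP(S\cap S')-ab,\qquad\lambda=b/a,\qquad\ell=\log(2\lambda).
\]
It suffices to prove $|\Delta|\le\sigma a(1+8\ell)$, because $1+8\log2<16$. If $\sigma\ell\ge1$, this follows from $|\Delta|\le a$. So assume $\sigma\ell<1$.

Consider the non-negative random variables
\[
 \phi=1+\lambda(\mathbf 1_S-a),\qquad\psi=1\pm(\mathbf 1_{S'}-b).
\]
Both have mean one. Choose the sign so that $\EE\phi\psi=1+\lambda|\Delta|$.

Since $z^\sigma\le1+\sigma(z-1)$ for $z\ge0$, we have
\[
 \EE\psi^r\le1+\sigma\,\EE\psi(\psi-1)\le1+\sigma b .
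\]
Outside $S$ we have $\phi\le1$, and hence $\phi^r\le\phi$. On $S$ we have $1\le\phi\le2\lambda$. Therefore
\[
 \EE\phi^r\le1+a\cdot2\lambda\,(e^{\sigma\ell}-1)\le1+4b\sigma\ell .
\]
The norms $\norm\phi_r$ and $\norm\psi_r$ are at least one, so each is at most its $r$-th power. Now \eqref{eq:hyper} gives
\[
 \lambda|\Delta|\le(1+4b\sigma\ell)(1+\sigma b)-1\le\sigma b(1+8\ell).
\]
Dividing by $\lambda$ completes the proof.
\end{proof}

\begin{lem}[Hypercontractivity $\Rightarrow$ contraction in $L_p$]\label{lem:lp}
For $1<p<\infty$ and every real function $\psi$ of $\bx$,
\[
 \norm{\EE[\psi\mid\bA]-\EE\psi}_p\le32\,pp'\sigma\norm{\psi}_p .
\]
\end{lem}

\begin{proof}
First let $\phi=\phi(\bA)$ and $\psi=\psi(\bx)$ be non-negative. Let $\phi^*$ and $\psi^*$ be their non-increasing rearrangements on $(0,1)$. Write $\phi$ and $\psi$ as integrals of the indicators of their upper level sets, and apply Lemma~\ref{lem:events} to each pair of level sets. This gives
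\begin{align*}
 |\Cov(\phi,\psi)|
 &\le8\sigma\int_0^1\!\!\int_0^1\frac{\phi^*(t_1)\psi^*(t_2)}{\max\{t_1,t_2\}}\,dt_2\,dt_1\\
 &=8\sigma\int_0^1\bigl(\phi^*\cdot H\psi^*+\psi^*\cdot H\phi^*\bigr)\,dt,
\end{align*}
where $Hh(t)=t^{-1}\int_0^th$. By Hardy's inequality~\cite[Theorem~327]{HLP}, the operator $H$ has norm at most $p'$ on $L_p$ and at most $p$ on $L_{p'}$. Since $p+p'=pp'$, H\"older's inequality yields
\[
 |\Cov(\phi,\psi)|\le8pp'\sigma\norm{\phi}_{p'}\norm{\psi}_p .
\]
For general $\phi$ and $\psi$, splitting into positive and negative parts gives the same bound with $32$ in place of $8$. Finally, $\Cov(\phi,\psi)=\EE\,\phi\,(\EE[\psi\mid\bA]-\EE\psi)$, and we take the supremum over $\norm\phi_{p'}\le1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lp}]
Let $X=L_p(\Omega)$ and $k=1+\lceil64pp'/\delta\rceil$. Given $P$ and $\cA$, take the pair $(\bA,\bx)$ from Lemma~\ref{lem:coupling}. Fix a representative of each element of $P$. For each $\omega\in\Omega$, apply Lemma~\ref{lem:lp} to $\psi=\bx(\omega)$. Raising to the power $p$ and integrating over $\Omega$, we obtain
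\[
 \EE\,\bigl\|\EE[\bx\mid\bA]-\EE\bx\bigr\|_X^p
 \le\Bigl(\frac{32pp'}{k-1}\Bigr)^p\,\EE\norm{\bx}_X^p\le(\delta/2)^p .
\]
So \eqref{eq:goal} holds. Corollary~\ref{cor:coupling} and Theorem~\ref{thm:master} give
\[
 W_X(\eps,2\delta)\le C(4\sqrt p/\delta)^{\max\{2,p'\}+2}\,\eps^{-3k}.
\]
The logarithm of the factor in front of $\eps^{-3k}$ is at most $Cpp'/\delta$. Since $\eps\le1/2$, the whole expression is at most $\eps^{-Cpp'/\delta}$. It remains to replace $\delta$ by $\delta/2$.
\end{proof}

\section{Spaces of non-trivial type: a random biclique}\label{sec:type}

The last proof worked one coordinate at a time, which is not possible in a general space. We now sample $k$ points and $k$ sets together, so that each side is independent given the other. Then \eqref{eq:maurey} applies both in $X$ and in $X^*$, and the two gains multiply.

\begin{lem}\label{lem:biclique}
Let $X$ have type $s>1$ with constant $T$, and let $X^*$ have type $q'>1$ with constant $T_*$. Put $1/\alpha=1/s'+1/q$. If $k\ge2$, $\eta=\eps^k/8$ and $\delta\ge20TT_*k^{-1/\alpha}$, then every non-empty family $\cA$ of heavy sets admits a point $y$ satisfying \eqref{eq:fractional}.
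\end{lem}

\begin{proof}
Call $(x_1,\dots,x_k,A_1,\dots,A_k)\in P^k\times\cA^k$ a \emph{biclique} if $x_j\in A_i$ for all $i,j$. Write
\[
 \vec x=(x_1,\dots,x_k),\qquad I=A_1\cap\dots\cap A_k,\qquad
 \cA_{\vec x}=\{A\in\cA:x_1,\dots,x_k\in A\}.
\]
Let $\pi$ be the uniform probability measure on $\cA$. The proportion of bicliques in $P^k\times\cA^k$ is
\[
 h=\int\mu(I)^k\,d\pi^{\otimes k}=\int\pi(\cA_{\vec x})^k\,d\mu^{\otimes k}.
\]
Two applications of Jensen's inequality give $h\ge(\int\mu(I)\,d\pi^{\otimes k})^k\ge\eps^{k^2}$.

Choose a biclique uniformly at random. The two formulas for $h$ show that
\begin{equation}\label{eq:large}
 \PP\bigl(\mu(I)<\eps^k/4\bigr)\le4^{-k},\qquad
 \PP\bigl(\pi(\cA_{\vec x})<\eps^k/4\bigr)\le4^{-k}.
\end{equation}
Given the sets, the points are independent and uniform in $I$. Given the points, the sets are independent and uniform in $\cA_{\vec x}$.

Let $w$ be the centroid of $I$ and let $\bar x=\frac1k\sum_jx_j$. By \eqref{eq:maurey}, applied conditionally on the sets,
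\begin{equation}\label{eq:primal}
 \bigl(\EE\norm{w-\bar x}^2\bigr)^{1/2}\le2Tk^{-1/s'} .
\end{equation}

Now fix $\vec x$, and write $\EE_{\vec x}$ for the conditional expectation. Put
\[
 y=\EE_{\vec x}\,w,\qquad z(A)=\EE_{\vec x}[\,w\mid A_i=A\,]\quad(A\in\cA_{\vec x}).
\]
By symmetry, $z(A)$ does not depend on $i$. Choose $f_A\in\ball_{X^*}$ with $\iprod{f_A}{z(A)-y}=\norm{z(A)-y}$, and let $\Phi=\frac1k\sum_if_{A_i}$. Both $w-y$ and $\Phi-\EE_{\vec x}\Phi$ have conditional mean zero. Hence
\begin{align*}
 \EE_{\vec x}\norm{z(A_1)-y}
 &=\EE_{\vec x}\iprod{\Phi}{w-y}
 =\EE_{\vec x}\iprod{\Phi-\EE_{\vec x}\Phi}{w-\bar x}\\
 &\le2T_*k^{-1/q}\bigl(\EE_{\vec x}\norm{w-\bar x}^2\bigr)^{1/2},
\end{align*}
by the Cauchy--Schwarz inequality and \eqref{eq:maurey} in $X^*$. Averaging over $\vec x$ and using \eqref{eq:primal}, we get
\[
 \EE\norm{z(A_1)-y}\le4TT_*k^{-1/\alpha}.
\]

If $\mu(I)\ge\eps^k/4$, then $w\in Z_\eta(A_1)$, and in any case $\dist(w,Z_\eta(A_1))\le2$. The distance to a convex set is a convex function, so \eqref{eq:large} gives $\EE\dist(z(A_1),Z_\eta(A_1))\le2\cdot4^{-k}\le1/k$. Since $\alpha\ge1$, it follows that
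\[
 \EE\dist(y,Z_\eta(A_1))\le5TT_*k^{-1/\alpha}\le\delta/4 .
\]
By Markov's inequality and \eqref{eq:large}, some $\vec x$ satisfies both $\EE_{\vec x}\dist(y,Z_\eta(A_1))\le\delta/2$ and $\pi(\cA_{\vec x})\ge\eps^k/4$. For this $\vec x$, at least half of the members of $\cA_{\vec x}$ have their cores within distance $\delta$ of $y$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:type}(i)]
By Proposition~\ref{prp:pisier}, the dual $X^*$ has type $q'$ with some constant $T_*$. Apply Lemma~\ref{lem:biclique} and Theorem~\ref{thm:master} with $k=\lceil(20TT_*/\delta)^\alpha\rceil$. The factor $C(4T/\delta)^{s'+2}$ is at most $2^{C_X\delta^{-\alpha}}$, so it is absorbed because $\eps\le1/2$. Finally, replace $\delta$ by $\delta/2$.
\end{proof}

\section{Lower bound constructions}\label{sec:lower}

Write $|\cdot|$ for the Euclidean norm on $\R^d$. To defeat a small net, we avoid all its short vectors with one half-space, and we avoid each long vector by removing a tiny cap.

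\begin{lem}[Avoiding a small set]\label{lem:avoid}
Let $0<\eps\le1/4$ and $\delta,\kappa>0$. Let $P$ and $U$ be non-empty finite sets of unit vectors in $\R^d$ such that
\begin{enumerate}
\item[(a)] for each $u\in U$, at least $\frac54\eps|P|$ points $x\in P$ satisfy $\iprod xu\ge2\delta$;
\item[(b)] for each unit vector $e$, the half-space $H_e=\{x:\iprod xe\ge\sqrt{\delta/2}\}$ contains at most a $2\kappa$-fraction of $P$ and at most a $2\kappa$-fraction of $U$.
\end{enumerate}
If $F\subseteq\R^d$ and $|F|\le\eps/(8\kappa)$, then there are $u\in U$ and a heavy set $A\subseteq P$ such that for all $y\in F$ and $z\in\conv A$,
\begin{equation}\label{eq:avoid}
 \iprod{z-y}{u}>\delta\qquad\text{or}\qquad|z-y|>\sqrt{\delta/2}.
\end{equation}
\end{lem}

\begin{proof}
Let $H$ be the union of the half-spaces $H_{y/|y|}$ over $y\in F\setminus\{0\}$. It contains at most an $\eps/4$-fraction of $P$ and of $U$. Choose $u\in U\setminus H$ and put
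\[
 A=\{x\in P\setminus H:\iprod xu\ge2\delta\}.
\]
This set is heavy. Let $y\in F$ and $z\in\conv A$. If $|y|\le\sqrt{2\delta}$, then $\iprod yu<\delta$ because $u\notin H$, and the first alternative holds. Otherwise $\iprod{y-z}{y/|y|}>\sqrt{2\delta}-\sqrt{\delta/2}=\sqrt{\delta/2}$, and the second one holds.
\end{proof}

\subsection{Every infinite-dimensional space}
For $0<\eps\le1/4$ and $0<\delta\le1/72$, put
\begin{equation}\label{eq:params}
 d_0=\lfloor(12\delta)^{-2}\rfloor,\qquad l=\lfloor\log_4(1/\eps)\rfloor,\qquad d=ld_0,\qquad\kappa=e^{-d\delta/4}.
\end{equation}
Then $d_0\ge36$, $l\ge1$ and $\kappa\le\eps^{2c_1/\delta}$ for an absolute constant $c_1>0$. If in addition $\delta\le c_1/3$, then
\begin{equation}\label{eq:kappa}
 \kappa\le\frac\eps{12}\qquad\text{and}\qquad\frac{\eps}{8\kappa}\ge\eps^{3-2c_1/\delta}\ge\eps^{-c_1/\delta}.
\end{equation}

Let $x$ be uniform in the cube $\Gamma=\{\pm d^{-1/2}\}^d$. We claim that for every $u\in\Gamma$ and every unit vector $e$,
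\begin{equation}\label{eq:cube}
 \PP\bigl(\iprod xu\ge2\delta\bigr)\ge\tfrac43\eps,\qquad\PP(x\in H_e)\le\kappa .
\end{equation}
The second estimate is Hoeffding's inequality. For the first, let $S$ be a sum of $d_0$ independent signs. Each value of $S$ has probability at most $d_0^{-1/2}$, so
\[
 \PP(|S|<2\delta d_0)\le(2\delta d_0+1)d_0^{-1/2}\le1/3 .
\]
By symmetry, $\PP(S\ge2\delta d_0)\ge1/3$. The variable $d\iprod xu$ is a sum of $l$ independent copies of $S$. Hence the first probability in \eqref{eq:cube} is at least $3^{-l}\ge\frac43\cdot4^{-l}\ge\frac43\eps$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Apply Lemma~\ref{lem:avoid} with $P=U=\Gamma$. Either alternative in \eqref{eq:avoid} gives $|z-y|>\delta$. So every weak $(\eps,\delta)$-net for $\Gamma$ in $\ell_2^d$ has more than $\eps^{-c_1/\delta}$ points.

By Dvoretzky's theorem~\cite{Dvo}, we may identify $\R^d$ with a subspace of $X$ on which $\frac12|z|\le\norm z\le|z|$. Then $\Gamma\subseteq\ball_X$. Take a weak $(\eps,\delta/4)$-net for $\Gamma$ in $X$. Discard its points at distance more than $\delta/4$ from $\conv\Gamma$, and move each of the others to a nearest point of $\conv\Gamma$. The result is a weak $(\eps,\delta)$-net in $\ell_2^d$. Thus $W_X(\eps,\delta/4)>\eps^{-c_1/\delta}$.
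\end{proof}

For given $\eps$ and $\delta$, the same proof applies to every normed space of sufficiently large finite dimension.

\subsection{Spaces with a larger exponent}

\begin{proof}[Proof of Theorem~\ref{thm:type}(ii)]
Define $\theta\in(0,1)$ by $a=2/(1+\theta)$, and keep the parameters \eqref{eq:params}. Note that $d\delta\ge\sqrt d/17$, and that $d\to\infty$ uniformly in $\eps$ as $\delta\to0$.

Let $P$ and $U$ be independent random samples from $\Gamma$, each of size $n=\lceil d^2\kappa^{-3}\rceil$, so that $n^2\le4d^4e^{3d\delta/2}$. Each of the following holds with probability tending to one as $\delta\to0$, uniformly in $\eps$.
\begin{itemize}
\item Neither sample has a repetition, since $n^22^{-d}\to0$.
\item In each sample, the fraction of points in any half-space is within $\kappa$ of the fraction in $\Gamma$. This follows from the Vapnik--Chervonenkis inequality~\cite{VC}, since $\kappa^2n/(d\log n)\to\infty$.
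\item $|\iprod xu|\le3\sqrt\delta$ for all $x\in P$ and $u\in U$. This follows from Hoeffding's inequality, since $2n^2e^{-9d\delta/2}\to0$.
\end{itemize}
Fix such samples. By \eqref{eq:kappa} and \eqref{eq:cube}, they satisfy the assumptions of Lemma~\ref{lem:avoid}.

Let $E_0$ be $\mathbb C^d$ with the norm
\[
 \max\Bigl\{|z|,\ \frac1{3\sqrt\delta}\max_{u\in U}|\iprod zu|\Bigr\},
\]
and let $E_1$ be $\mathbb C^d$ with the Euclidean norm. Let $E$ be $\R^d$ with the norm inherited from the complex interpolation space $[E_0,E_1]_\theta$. The interpolation theorem~\cite[Theorem~4.1.2]{BL} gives
\[
 P\subseteq\ball_E,\qquad|z|\le\norm z_E,\qquad|\iprod zu|\le(3\sqrt\delta)^{1-\theta}\norm z_E\quad(u\in U).
\]
Either alternative in \eqref{eq:avoid} now implies $\norm{z-y}_E>\delta^{(1+\theta)/2}/3$. Therefore
\[
 W_E(\eps,\delta^{1/a}/3)\ge\eps^{-c_1/\delta}.
\]

The map $(z_i)\mapsto\sum_i\pm z_i$ is a contraction from $\ell_1(E_0)$ to $L_2(E_0)$ and from $\ell_2(E_1)$ to $L_2(E_1)$. By \cite[Theorem~5.1.2]{BL}, the space $E$ has type $s$ with constant one, where $1/s=1-\theta/2$.

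Let $X$ be the $\ell_2$-sum of the spaces $E$, over all admissible $\eps$ and $\delta$ that are powers of $2$. By Minkowski's inequality, $X$ has type $s>1$. The projection onto each summand is a contraction, so $W_X\ge W_E$. The claim follows from the monotonicity of $W_X$.
\end{proof}

\begin{rem}\label{rem:l1}
We have $W_{\ell_1}(1/4,1/5)=\infty$. Indeed, let $P$ consist of the first $n$ basis vectors, and let $F$ be a set of a fixed size. We may assume that $F\subseteq\frac65\ball_{\ell_1}$. Discard the $O(\sqrt n)$ indices $i$ at which some $y\in F$ has $|y_i|>n^{-1/2}$, and put each remaining index into $A$ with probability $1/2$. For large $n$, Chebyshev's inequality gives a choice with $|A|\ge n/4$ and $\sum_{i\in A}|y_i|<4/5$ for all $y\in F$. Then $F$ is at distance more than $1/5$ from $\conv\{e_i:i\in A\}$.
\end{rem}

\section{A Dense Neighborhood Lemma with free centers}\label{sec:dnl}

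\begin{proof}[Proof of Theorem~\ref{thm:dnl}(i) and (ii)]
We show that in every normed space
\begin{equation}\label{eq:reduction}
 N_X(\beta,\tau)\le\beta^{-1}\,W_X(\beta,\tau/3).
\end{equation}
Let $V$ satisfy \eqref{eq:dense}. Choose a maximal set $V_0\subseteq V$ whose points are at pairwise distances greater than $2$. The unit balls around these points are disjoint, so $|V_0|\le1/\beta$. For $v_0\in V_0$, put $P_{v_0}=V\cap(v_0+3\ball_X)$. By translation and scaling, there is a set $F_{v_0}$ of at most $W_X(\beta,\tau/3)$ points that comes within $\tau$ of the convex hull of every $\beta$-heavy subset of $P_{v_0}$.

Each $v\in V$ is within distance $2$ of some $v_0\in V_0$. Then $V\cap(v+\ball_X)$ is a $\beta$-heavy subset of $P_{v_0}$, and its convex hull lies in $v+\ball_X$. So some point of $F_{v_0}$ is within $1+\tau$ of $v$. This proves \eqref{eq:reduction}.

Part (i) now follows from Theorem~\ref{thm:type}(i). Part (ii) follows from Theorem~\ref{thm:lp}, because an isomorphism of distortion $D$ gives $W_X(\eps,\delta)\le W_{L_p}(\eps,\delta/D)$.
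\end{proof}

For the converse we build the convex hulls of the heavy sets into the boundary of a unit ball.

\begin{proof}[Proof of Theorem~\ref{thm:dnl}(iii)]
Fix $\beta\le1/8$ and a sufficiently small $\tau\le1/8$. By the proof of Theorem~\ref{thm:lower}, there are a space $E=\ell_p^n$ and a finite set $P\subseteq\ball_E$ such that every weak $(2\beta,48\tau)$-net for $P$ has more than $M=(2\beta)^{-c/\tau}$ points. Choose an integer $m>M(3/\tau)^p$. Let $J$ be the set of pairs $(A,j)$, where $A\subseteq P$ is $2\beta$-heavy and $1\le j\le m$.

For each $x\in P$ choose a set $S_x\subseteq E$ of $|J|$ points within distance $\tau$ of $x/8$, so that these sets are pairwise disjoint. For $A\subseteq P$ put $S_A=\bigcup_{x\in A}S_x\subseteq\frac14\ball_E$. In $Y=E\oplus_p\ell_p^J$, define
\[
 K=\conv\Bigl(\tfrac12\ball_Y\cup\bigl\{\pm(w,e_{A,j}):(A,j)\in J,\ w\in S_A\bigr\}\Bigr).
\]
Then $\frac12\ball_Y\subseteq K\subseteq\frac54\ball_Y$. Let $Y_K$ be the normed space with unit ball $K$, and set
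\[
 V=(S_P\times\{0\})\cup\{(0,-e_{A,j}):(A,j)\in J\}.
\]
We have $|V|\le2|J||P|$. In $Y_K$, the $|J||P|$ points of $S_P\times\{0\}$ are pairwise within distance one. The point $(0,-e_{A,j})$ is within distance one of all points of $S_A\times\{0\}$, and there are at least $2\beta|J||P|$ of these. So $V$ satisfies \eqref{eq:dense} in $Y_K$.

Suppose that $V$ is covered by at most $M$ balls $(y_i,z_i)+(1+\tau)K$, each of which meets $V$. Then $\norm{(y_i,z_i)}_Y\le3$, so each $z_i$ has at most $(3/\tau)^p$ coordinates of absolute value greater than $\tau$. Fix a $2\beta$-heavy set $A$. By the choice of $m$, there is $j$ such that $|z_i(A,j)|\le\tau$ for all $i$. Let $i$ be the index of a ball that covers $(0,-e_{A,j})$.

For $f\in E^*$ of norm one, put $h=\max_{S_A}f\in[-\frac14,\frac14]$ and
\[
 \Phi(y,z)=\tfrac12f(y)+\bigl(1-\tfrac h2\bigr)z(A,j).
\]
On $\frac12\ball_Y$ we have $|\Phi|\le\frac12(\frac12+\frac98)<1$. For $w\in S_A$ we have $\Phi(w,e_{A,j})\in[\frac34,1]$. At the generators of $K$ belonging to other pairs in $J$ we have $|\Phi|\le\frac18$. Thus $|\Phi|\le1$ on $K$, and
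\[
 1+\tau\ge\Phi(y_i,z_i+e_{A,j})\ge1+\tfrac12\bigl(f(y_i)-h\bigr)-\tfrac98\tau .
\]
Hence $f(y_i)\le h+5\tau$ for every such $f$, which means that $\dist(y_i,\conv S_A)\le5\tau$. It follows that $\dist(8y_i,\conv A)\le48\tau$. The points $8y_i$ therefore form a weak $(2\beta,48\tau)$-net for $P$, a contradiction. We have shown that $N_{Y_K}(\beta,\tau)>(2\beta)^{-c/\tau}$.

Let $X$ be the $\ell_p$-sum of the spaces $Y_K$, over all admissible $\beta$ and $\tau$ that are powers of $2$. It is isomorphic to $\ell_p$, with distortion at most $5/2$. The projection onto each summand is a contraction, so $N_X\ge N_{Y_K}$. By monotonicity, for all $\beta\le1/8$ and all small $\tau$,
\[
 N_X(\beta,\tau)\ge(4\beta)^{-c/(2\tau)}\ge\beta^{-c/(6\tau)}.\qedhere
\]
\end{proof}

\end{document}
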